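\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cont}{\mathscr{C}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\prob}{\mathscr{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\LARGE\bf A short proof of the concentration theorem for entropy measure-valued solutions to scalar conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration theorem on which Marx, Weisser, Henrion and Lasserre base their moment approach to hyperbolic equations. It concerns a scalar conservation law on the line, with a $\Cont^1$ flux that is Lipschitz on the interval of states. The theorem is a local $\Leb^1$ contraction inequality between a bounded entropy solution and an entropy measure-valued (mv) solution with locally integrable first moment. It holds at almost every time, and at every time for suitable representatives. We extend both solutions to negative times by their initial data and switch off the flux there. Kruzhkov's doubling of variables then produces no boundary term, and the usual study of the solutions near the initial time is no longer needed. The same device gives concentration on a rectangle, for bounded states and concentrated initial and boundary data.
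\end{abstract}

\section{Introduction}

The subject of this paper is the Cauchy problem for a scalar \emph{conservation law},
\begin{equation}\label{eq:pde}
\partial_t u+\partial_x f(u)=0 \quad\text{on } \R_+\times\R,\qquad u(0,\cdot)=u_0 .
\end{equation}
Marx, Weisser, Henrion and Lasserre \cite{MWHL} solve it numerically by passing to a linear problem on measures, which they approximate by semidefinite programs. Their justification is a concentration theorem \cite[Theorem 1]{MWHL}. It says that the local $\Leb^1$ distance between a solution of the linear problem and the entropy solution is at most the distance between their data on the domain of dependence. In particular, the two solutions coincide when the data do.

\textbf{Measure-Valued Solutions} The solutions of the linear problem are the entropy \emph{measure-valued} (mv) solutions of DiPerna \cite{DiPerna}. He proved concentration when the initial datum is attained in a strong sense; see \cite{Szepessy,GH} for extensions. In the open half-plane $t>0$ the argument is short. The entropy $|y-v|$ and its flux are symmetric in $(y,v)$, so each solution can serve as the constant in the entropy inequality of the other. This is the \emph{doubling of variables} of Kruzhkov \cite{Kruzhkov}.

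\textbf{The Initial Datum} The remaining work is at $t=0$. In \cite{MWHL} the datum enters only through an integral inequality, and an mv solution need not attain it, even weakly (Remark \ref{rem:layer}). The doubling produces boundary terms that pair the datum of one solution with the other solution at small positive times. Continuity of translations in $\Leb^1$ does not control these terms. Earlier proofs deal with the initial time in one of the following ways.
\begin{itemize}
\item They assume the required behavior as $t\to0$, as in \cite{DiPerna} and \cite[Theorem 3.3]{FKMT}.
\item They use a separate lemma on strong initial traces, such as \cite[Lemma 9.4]{ABK} or \cite[Proposition 2.1]{CG}.
\item They remove one boundary term with a one-sided mollifier, and estimate the other by a second doubling, between a solution and the initial datum. This is the proof of Eymard, Gallou\"et and Herbin \cite[Theorem 29.1]{EGH}, which is the closest to ours.
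\item They pass to the kinetic formulation \cite{Perthame}, and study the defect measure or the one-sided limits in time; see e.g. \cite[Section 2]{DV}.
\end{itemize}
The appendix of \cite{MWHL} carries out the passage to the limit for continuous integrands, and so leaves this point aside.

\textbf{Contribution} We show that this part of the proof can be dropped. We \emph{freeze} each solution at its initial datum for $t<0$, and multiply the flux by the indicator function of $\R_+$. The entropy inequality and the initial condition become a single inequality in the whole plane. It is used once for each solution, with the same test function. The jump of the flux at $t=0$ creates one error term, which is bounded in one line without using the equation. The tools are Fubini's theorem, dominated convergence and continuity of translations. No result on conservation laws is invoked.

The theorem is not new, and the doubling, which we keep, is Kruzhkov's. Separate mollification scales for time and space go back to Kuznetsov \cite{Kuznetsov}; see also \cite{BP}. Extending a solution by its datum and the velocity field by zero is a familiar device for linear transport equations; see e.g. \cite{DeLellis}. An extension to negative times followed by a two-scale mollification also appears in \cite[Appendix B]{CFK}, where it serves to prove an entropy equality. What we add, and have not seen elsewhere, is the observation that freezing removes the boundary terms from the doubling argument. This holds for initial, terminal and lateral data, concentrated or not.

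\textbf{Outline} Section \ref{sec:notions} gives the definitions and states the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:compact}, which is not needed for that proof, applies the same device on a rectangle. Section \ref{sec:conclusion} concludes. Appendix \ref{app:terminal} gives a meaning to the values of a solution at exceptional times.

\textbf{Notation} We write $\R_+=[0,\infty)$. A \emph{test function} is a non-negative $\Cont^1$ function with compact support; on $\R_+\times\R$ it need not vanish at $t=0$. The set of probability measures on $\Y$ is $\prob(\Y)$, and $\langle\mu,g\rangle=\int g(y)\,\mu(dy)$. The letter $y$ always denotes the state variable, so the entropy solution, called $y(t,x)$ in \cite{MWHL}, is called $u(t,x)$ here.

\section{Notions of solutions}\label{sec:notions}

Throughout, $\Y\subseteq\R$ is a closed interval, $f\in\Cont^1(\R)$, and $|f'|\le C$ on $\Y$. One may take $\Y=\R$ for a globally Lipschitz flux, and any compact interval for a polynomial flux.

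\subsection{Entropy and measure-valued solutions}

\begin{definition}[Young measure]
A Young measure is a map $\xi\mapsto\mu_\xi\in\prob(\Y)$ such that $\xi\mapsto\langle\mu_\xi,g\rangle$ is measurable for every bounded continuous $g$. We always require the first moment $\xi\mapsto\langle\mu_\xi,|y|\rangle$ to be locally integrable.
\end{definition}

The last requirement is implicit in \cite{MWHL}, since the integrals below are not defined without it. As in that paper, we omit the parameter of the Young measures that serve as data.

\begin{definition}[Entropy mv solution, entropy solution]
An entropy pair consists of $\eta,q\in\Cont^1(\R)$ with $\eta$ strictly convex and $q'=f'\eta'$. Let $\sigma_0$ be a Young measure on $\R$. A Young measure $\mu$ on $\R_+\times\R$ is an entropy mv solution with datum $\sigma_0$ if
\begin{equation}\label{eq:entropy}
\int_0^\infty\!\!\int_\R\langle\mu_{(t,x)},\,\eta\,\partial_t\psi+q\,\partial_x\psi\rangle\,dx\,dt
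+\int_\R\psi(0,x)\langle\sigma_0,\eta\rangle\,dx\ge0
\end{equation}
for all test functions $\psi$ and all entropy pairs with $\eta'$ bounded. A bounded $\Y$-valued function $u$ is an entropy solution with bounded $\Y$-valued datum $u_0$ if $\delta_u$ is an entropy mv solution with datum $\delta_{u_0}$.
\end{definition}

The definitions in \cite{MWHL} also impose the weak form of \eqref{eq:pde} and the remaining entropy pairs. We need neither, so every solution in their sense is covered.

\begin{remark}\label{rem:layer}
By Jensen's inequality, the constant $\mu=\delta_{1/2}$ is an entropy mv solution with datum $\sigma_0=\frac12(\delta_0+\delta_1)$. Thus $\mu_{(t,\cdot)}$ need not tend to $\sigma_0$ as $t\to0$.
\end{remark}

The \emph{Kruzhkov pairs} are $\eta_v(y)=|y-v|$ and $q_v(y)=\sign(y-v)(f(y)-f(v))$. Since $q_v(y)$ is the integral of $f'$ from $\min(y,v)$ to $\max(y,v)$, for $y,v,v'\in\Y$ we have
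\begin{equation}\label{eq:pairs}
q_v(y)=q_y(v),\qquad |q_v(y)|\le C\eta_v(y),\qquad |q_v(y)-q_{v'}(y)|\le C|v-v'|.
\end{equation}

\subsection{Concentration}

Solutions can be modified on null sets, so a statement about every time $T$ needs a notion of value at time $T$. We use the terminal measures of \cite[Section 2.3]{MWHL}, in terms of which the proof in that paper is also concluded.

\begin{definition}[Terminal datum]
A Young measure $\sigma_T$ on $\R$ is a terminal datum of $\mu$ at time $T>0$ if, for all $v\in\Y$ and all test functions $\psi$,
\begin{equation}\label{eq:terminal}
\begin{split}
&\int_0^T\!\!\int_\R\langle\mu_{(t,x)},\,\eta_v\,\partial_t\psi+q_v\,\partial_x\psi\rangle\,dx\,dt\\
&\qquad+\int_\R\psi(0,x)\langle\sigma_0,\eta_v\rangle\,dx-\int_\R\psi(T,x)\langle\sigma_T,\eta_v\rangle\,dx\ge0 .
\end{split}
\end{equation}
A bounded function $u_T$ is a terminal datum of $u$ if $\delta_{u_T}$ is one of $\delta_u$.
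\end{definition}

\begin{theorem}[Contraction and concentration]\label{thm:main}
Let $f\in\Cont^1(\R)$ satisfy $|f'|\le C$ on $\Y$. Let $u$ be an entropy solution with datum $u_0$, and let $\mu$ be an entropy mv solution with datum $\sigma_0$. Then
\begin{equation}\label{eq:contraction}
\int_{|x|\le r}\langle\sigma_T,|y-u_T(x)|\rangle\,dx\le\int_{|x|\le r+CT}\langle\sigma_0,|y-u_0(x)|\rangle\,dx\qquad\text{for all } r\ge0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] for almost every $T>0$, with $\sigma_T=\mu_{(T,\cdot)}$ and $u_T=u(T,\cdot)$;
\item[(ii)] for every $T>0$, with any terminal data $\sigma_T$ of $\mu$ and $u_T$ of $u$.
\end{itemize}
In particular, if $\sigma_0=\delta_{u_0}$, then $\sigma_T=\delta_{u_T}$ almost everywhere on $\R$ in both cases, and $\mu=\delta_u$ almost everywhere on $\R_+\times\R$.
\end{theorem}

The next lemma is not used in the proof of Theorem \ref{thm:main}. It only shows that case (ii) is available at all times, and its routine proof is in Appendix \ref{app:terminal}. Weak convergence means weak-star convergence in $\Leb^\infty$ for functions. For Young measures it means convergence of $dx\,\mu_x(dy)$ against continuous functions with compact support.

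\begin{lemma}[Existence of terminal data]\label{lem:terminal}
Let $I_n\subset(0,\infty)$ be intervals of positive length whose endpoints tend to $T>0$. The averages of $\mu_{(t,\cdot)}$ and of $u(t,\cdot)$ over $t\in I_n$ have weakly convergent subsequences, and all their weak limits are terminal data at time $T$.
\end{lemma}

\begin{remark}[All times]\label{rem:all}
In \cite{MWHL}, inequality \eqref{eq:contraction} is stated for the values of $\mu$ and $u$ at all $T\ge0$, which presupposes a choice of representatives. By Lemma \ref{lem:terminal} and case (ii), it holds in that form at every $T>0$ where $\mu$ and $u$ are weakly continuous from one side. For arbitrary representatives, redefine $\mu$ and $u$ at the exceptional times of case (i) as limits given by Lemma \ref{lem:terminal}, and at $T=0$ as the data. After this change on a null set, the inequality holds for all $T\ge0$ and all $r\ge0$.
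\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\noindent\textbf{$\bullet$ First step: Freezing the data}\medskip

For $v\in\Y$ and $h>0$, the entropy pair $\eta(y)=\sqrt{(y-v)^2+h^2}$, $q(y)=\int_v^yf'\eta'$ satisfies $|\eta-\eta_v|\le h$ and $|q-q_v|\le C\int_v^\infty(1-\eta')=Ch$ on $\Y$. Hence \eqref{eq:entropy} also holds for the Kruzhkov pairs.

Set $\mu_{(t,\cdot)}:=\sigma_0$ and $u(t,\cdot):=u_0$ for $t<0$. In case (i), let $a$ be the indicator function of $\R_+$. In case (ii), let $a$ be that of $[0,T]$, and reset $\mu_{(t,\cdot)}:=\sigma_T$ and $u(t,\cdot):=u_T$ for $t>T$. Since $\psi(0,x)=\int_{-\infty}^0\partial_t\psi\,dt$ and $-\psi(T,x)=\int_T^\infty\partial_t\psi\,dt$, inequality \eqref{eq:entropy}, respectively \eqref{eq:terminal}, becomes
\begin{align}
\int_{\R^2}\langle\mu_{(t,x)},\,\eta_v\,\partial_t\psi+a(t)\,q_v\,\partial_x\psi\rangle\,dx\,dt&\ge0,\label{eq:frozen-mu}\\
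\int_{\R^2}\big(\eta_y(u(s,z))\,\partial_s\psi+a(s)\,q_y(u(s,z))\,\partial_z\psi\big)\,dz\,ds&\ge0,\label{eq:frozen-u}
\end{align}
for all $v,y\in\Y$ and all test functions $\psi$ on $\R^2$.

\bigskip\noindent\textbf{$\bullet$ Second step: Doubling in the whole plane}\medskip

Put $E(t,x,v):=\langle\mu_{(t,x)},\eta_v\rangle$ and $Q(t,x,v):=\langle\mu_{(t,x)},q_v\rangle$. By \eqref{eq:pairs}, both are Lipschitz in $v$, uniformly in $(t,x)$, and $|Q|\le CE$. Let $\rho$ be a test function supported in $[-1,1]$ with integral $1$, and let $\rho_\varepsilon:=\varepsilon^{-1}\rho(\cdot/\varepsilon)$. Given a test function $\varphi$ on $\R^2$, take
\[
\psi:=\varphi(t,x)\,\rho_\tau(t-s)\,\rho_\varepsilon(x-z).
\]
Integrate \eqref{eq:frozen-mu}, with $v=u(s,z)$, against $dz\,ds$. Integrate \eqref{eq:frozen-u} against $\mu_{(t,x)}(dy)\,dx\,dt$, and add. Fubini's theorem applies because $m(t,x):=\langle\mu_{(t,x)},|y|\rangle+\|u\|_\infty$ is locally integrable. By the symmetry of the Kruzhkov pairs, the resulting integrand is $E\,(\partial_t\psi+\partial_s\psi)+Q\,(a(t)\partial_x\psi+a(s)\partial_z\psi)$, with $E$ and $Q$ evaluated at $(t,x,u(s,z))$. That is,
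\begin{equation}\label{eq:doubled}
\begin{split}
&\int_{\R^4}\big(E\,\partial_t\varphi+a(t)\,Q\,\partial_x\varphi\big)\,\rho_\tau(t-s)\,\rho_\varepsilon(x-z)\\
&\qquad+\int_{\R^4}\big(a(t)-a(s)\big)\,Q\,\varphi\,\rho_\tau(t-s)\,\rho_\varepsilon'(x-z)\ \ge\ 0 .
\end{split}
\end{equation}
The second integrand vanishes unless $t$ lies in the set $J_\tau$ of times within distance $\tau$ of a jump of $a$. The second integral is therefore bounded in absolute value by
\[
C\,\|\rho_\varepsilon'\|_{\Leb^1}\int_{J_\tau\times\R}\varphi\,m\,dx\,dt,
\]
which tends to $0$ as $\tau\to0$ with $\varepsilon$ fixed. In the first integral, replacing $u(s,z)$ by $u(t,x)$ costs at most a constant times
\[
\sup_{|\xi|\le\tau,\ |\zeta|\le\varepsilon}\ \int_{\operatorname{spt}\varphi}|u(t-\xi,x-\zeta)-u(t,x)|\,dx\,dt,
\]
which tends to $0$ as $(\tau,\varepsilon)\to0$, by continuity of translations. Letting $\tau\to0$ and then $\varepsilon\to0$, we obtain
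\begin{equation}\label{eq:kato}
\int_{\R^2}\big(\bar E\,\partial_t\varphi+a(t)\,\bar Q\,\partial_x\varphi\big)\,dx\,dt\ge0,
\end{equation}
where $\bar E$ and $\bar Q$ denote $E$ and $Q$ evaluated at $(t,x,u(t,x))$.

\bigskip\noindent\textbf{$\bullet$ Third step: The cone of dependence}\medskip

For rationals $A<B$, choose a non-increasing $g\in\Cont^1(\R)$ equal to $1$ on $(-\infty,A]$ and to $0$ on $[B,\infty)$. The weight $w(t,x):=g(Ct+x)\,g(Ct-x)$ satisfies $\partial_tw+C|\partial_xw|\le0$, so $\bar E\,\partial_tw+a\,\bar Q\,\partial_xw\le0$. Taking $\varphi=\theta(t)\,w$ in \eqref{eq:kato} gives $\int_\R\theta'V\,dt\ge0$ for every test function $\theta$ on $\R$, where
\[
V(t):=\int_\R w(t,x)\,\bar E(t,x)\,dx .
\]
Thus $V$ is non-increasing on $\R$ outside a null set. For $t<0$ the function $\bar E=\langle\sigma_0,|y-u_0|\rangle$ does not depend on $t$. Hence, in case (i), for almost every $T>0$,
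\[
\int_{|x|\le A-CT}\langle\sigma_T,|y-u_T(x)|\rangle\,dx\ \le\ V(T)\ \le\ V(0^-)\ \le\ \int_{|x|\le B}\langle\sigma_0,|y-u_0(x)|\rangle\,dx .
\]
One null set serves for all the countably many pairs $(A,B)$. In case (ii) we have $\bar E=\langle\sigma_T,|y-u_T|\rangle$ for $t>T$, and the same chain holds with $V(T^+)$ in place of $V(T)$. Letting $A$ and $B$ decrease to $r+CT$ gives \eqref{eq:contraction}.

If $\sigma_0=\delta_{u_0}$, the right-hand side of \eqref{eq:contraction} vanishes for all $r$. The last assertion follows, because $\delta_v$ is the only probability measure $\nu$ with $\langle\nu,|y-v|\rangle=0$. \qed

\section{The case of compact sets}\label{sec:compact}

The computations of \cite{MWHL} take place on a rectangle $\T\times\X=[0,T]\times[L,R]$, with $\Y$ compact. They involve Young measures $\mu$ on $\T\times\X$, $\sigma_0,\sigma_T$ on $\X$ and $\sigma_L,\sigma_R$ on $\T$, subject to
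\begin{equation}\label{eq:box}
\begin{split}
&\int_{\T\times\X}\langle\mu_{(t,x)},\,\eta_v\,\partial_t\psi+q_v\,\partial_x\psi\rangle\,dx\,dt
+\int_\X\big(\psi(0,x)\langle\sigma_0,\eta_v\rangle-\psi(T,x)\langle\sigma_T,\eta_v\rangle\big)\,dx\\
&\qquad+\int_\T\big(\psi(t,L)\langle\sigma_L,q_v\rangle-\psi(t,R)\langle\sigma_R,q_v\rangle\big)\,dt\ \ge\ 0
\end{split}
\end{equation}
for all $v\in\Y$ and all test functions $\psi$. Concentration in this setting is discussed without proof in \cite[Remark 3]{MWHL}. Results of this kind are known for other formulations of the boundary condition \cite{Szepessy,Vovelle}. Freezing gives a direct proof from \eqref{eq:box}.

\begin{theorem}[Concentration on a rectangle]\label{thm:box}
Let $\Y$ be compact and $f\in\Cont^1(\R)$. Suppose that \eqref{eq:box} holds for $(\mu,\sigma_0,\sigma_T,\sigma_L,\sigma_R)$, and also for the Dirac measures at $\Y$-valued functions $(u,u_0,u_T,u_L,u_R)$. Suppose that $\sigma_0=\delta_{u_0}$, that $\sigma_L=\delta_{u_L}$, and that either $\sigma_R=\delta_{u_R}$ or $f'\ge0$ on $\Y$. Then $\mu=\delta_u$ and $\sigma_T=\delta_{u_T}$ almost everywhere.
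\end{theorem}

\begin{proof}
Extend $\mu$ and $u$ to the half-strip adjacent to each side of the rectangle by the datum on that side. Extend them to the four remaining quadrants by any constant state. Let $a$ and $b$ be the indicator functions of $\T$ and $\X$. As in the first step above, \eqref{eq:box} becomes
\[
\int_{\R^2}\langle\mu_{(t,x)},\,b(x)\,\eta_v\,\partial_t\psi+a(t)\,q_v\,\partial_x\psi\rangle\,dx\,dt\ge0,
\]
and likewise for $\delta_u$. The doubling gives \eqref{eq:doubled} with $b(x)E$ in place of $E$, and with the additional term
\[
\int_{\R^4}\big(b(x)-b(z)\big)\,E\,\varphi\,\rho_\tau'(t-s)\,\rho_\varepsilon(x-z).
\]
If the support of $\varphi$ misses the lines $x=L$ and $x=R$, this term is zero for small $\varepsilon$, and we let $\tau\to0$ and then $\varepsilon\to0$ as before. If the support misses the lines $t=0$ and $t=T$, the two error terms exchange roles, and we take the limits in the other order. In both cases
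\begin{equation}\label{eq:kato-box}
\int_{\R^2}\big(b(x)\,\bar E\,\partial_t\varphi+a(t)\,\bar Q\,\partial_x\varphi\big)\,dx\,dt\ge0 .
\end{equation}
By a partition of unity, \eqref{eq:kato-box} holds whenever $\varphi$ vanishes near the four corners. Since $\bar E$ and $\bar Q$ are bounded, cutting $\varphi$ off in discs of radius $h$ around the corners changes the integral by $O(h)$. So \eqref{eq:kato-box} holds for all test functions.

Choose $\varphi$ equal to $T+1-t$ on the rectangle. Integrating along the half-strips, we get
\[
\begin{split}
&\int_{\T\times\X}\langle\mu,|y-u|\rangle\,dx\,dt+\int_\X\langle\sigma_T,|y-u_T|\rangle\,dx\\
&\qquad\le(T+1)\int_\X\langle\sigma_0,|y-u_0|\rangle\,dx
+\int_\T(T+1-t)\big(\langle\sigma_L,q_{u_L}\rangle-\langle\sigma_R,q_{u_R}\rangle\big)\,dt .
\end{split}
\]
The right-hand side is at most $0$, because $q_v(v)=0$, and $q_v\ge0$ on $\Y$ when $f'\ge0$ on $\Y$.
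\end{proof}

\section{Conclusion}\label{sec:conclusion}

A datum imposed through an entropy inequality can be regarded as a piece of solution on which the flux is switched off. With this reading, the concentration theorem of \cite{MWHL} follows from the interior doubling argument alone, provided that the time scale tends to zero before the space scale. At a lateral boundary the roles of time and space are exchanged. Under the hypotheses of Theorem \ref{thm:box}, this gives the uniqueness of the occupation measure $dt\,dx\,\mu_{(t,x)}(dy)$ whose moments are approximated in \cite{MWHL}.

\appendix

\section{Proof of Lemma \ref{lem:terminal}}\label{app:terminal}

Let $\mu^n$ and $u^n$ be the averages over $I_n$, and let $\theta_n(t):=|I_n\cap[t,\infty)|/|I_n|$. By smoothing $\theta_n$, we may use $\theta_n\psi$ in \eqref{eq:entropy} with a Kruzhkov pair. This gives
\begin{equation}\label{eq:average}
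\begin{split}
\frac1{|I_n|}\int_{I_n}\!\int_\R\psi\,\langle\mu_{(t,x)},\eta_v\rangle\,dx\,dt
\le{}&\int_0^\infty\!\!\int_\R\theta_n\,\langle\mu_{(t,x)},\,\eta_v\,\partial_t\psi+q_v\,\partial_x\psi\rangle\,dx\,dt\\
&+\int_\R\psi(0,x)\langle\sigma_0,\eta_v\rangle\,dx .
\end{split}
\end{equation}
The right-hand side converges to the sum of the first two terms of \eqref{eq:terminal}.

Taking $\psi$ independent of $t$ near $T$ shows that the first moments of $\mu^n$ are bounded in $\Leb^1_{\rm loc}(\R)$. Hence a subsequence of $dx\,\mu^n_x(dy)$ converges weakly, and no mass escapes to infinity in $y$. Every limit therefore has first marginal $dx$, and disintegrates as $dx\,\sigma_T(dy)$. The same bound shows that the left-hand side of \eqref{eq:average} equals
\[
\int_\R\psi(T,x)\langle\mu^n_x,\eta_v\rangle\,dx+o(1).
\]
Since $\psi(T,x)\eta_v(y)$ is continuous and non-negative, the lower limit along the subsequence is at least $\int_\R\psi(T,x)\langle\sigma_T,\eta_v\rangle\,dx$. This proves \eqref{eq:terminal}, and also that $\sigma_T$ has a locally integrable first moment.

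The functions $u^n$ are uniformly bounded, so a subsequence converges weakly, and every limit $u_T$ is bounded and $\Y$-valued. For $\mu=\delta_u$, Jensen's inequality gives $\langle\mu^n_x,\eta_v\rangle\ge|u^n(x)-v|$. The weak lower semicontinuity of $u^n\mapsto\int_\R\psi(T,x)|u^n-v|\,dx$ then yields \eqref{eq:terminal} for $\delta_{u_T}$. \qed

\begin{thebibliography}{99}

\bibitem{ABK} B. Andreianov, M. Bendahmane and K. H. Karlsen. Discrete duality finite volume schemes for doubly nonlinear degenerate hyperbolic-parabolic equations. arXiv:0901.0816, 2009.

\bibitem{BP} F. Bouchut and B. Perthame. Kru\v{z}kov's estimates for scalar conservation laws revisited. \emph{Trans. Amer. Math. Soc.}, 350:2847--2870, 1998.

\bibitem{CG} C. Canc\`es and T. Gallou\"et. On the time continuity of entropy solutions. arXiv:0812.4765, 2008.

\bibitem{CFK} J. Cheng, C. Faile and S. G. Krupa. The unique limit of the Glimm--Lax construction for Sobolev data and obstructions to 1-d convex integration. arXiv:2601.01349, 2026.

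\bibitem{DeLellis} C. De Lellis. Ordinary differential equations with rough coefficients and the renormalization theorem of Ambrosio. \emph{S\'eminaire Bourbaki}, expos\'e 972, 2007.

\bibitem{DiPerna} R. J. DiPerna. Measure-valued solutions to conservation laws. \emph{Arch. Rational Mech. Anal.}, 88:223--270, 1985.

\bibitem{DV} S. Dotti and J. Vovelle. Convergence of approximations to stochastic scalar conservation laws. arXiv:1611.00984, 2016.

\bibitem{EGH} R. Eymard, T. Gallou\"et and R. Herbin. Finite volume methods. In \emph{Handbook of Numerical Analysis}, vol.~VII, North-Holland, 2000. Numbering as in arXiv:2610.19748.

\bibitem{FKMT} U. S. Fjordholm, R. K\"appeli, S. Mishra and E. Tadmor. Construction of approximate entropy measure-valued solutions for hyperbolic systems of conservation laws. \emph{Found. Comput. Math.}, 17:763--827, 2017. Numbering as in arXiv:1402.0909.

\bibitem{GH} T. Gallou\"et and R. Herbin. A uniqueness result for measure-valued solutions of nonlinear hyperbolic equations. \emph{Differential Integral Equations}, 6:1383--1394, 1993.

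\bibitem{Kruzhkov} S. N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sbornik}, 10:217--243, 1970.

\bibitem{Kuznetsov} N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.}, 16(6):105--119, 1976.

\bibitem{MWHL} S. Marx, T. Weisser, D. Henrion and J. B. Lasserre. A moment approach for entropy solutions to nonlinear hyperbolic PDEs. arXiv:1807.02306, 2018.

\bibitem{Perthame} B. Perthame. Uniqueness and error estimates in first order quasilinear conservation laws via the kinetic entropy defect measure. \emph{J. Math. Pures Appl.}, 77:1055--1064, 1998.

\bibitem{Szepessy} A. Szepessy. Measure-valued solutions of scalar conservation laws with boundary conditions. \emph{Arch. Rational Mech. Anal.}, 107:181--193, 1989.

\bibitem{Vovelle} J. Vovelle. Convergence of finite volume monotone schemes for scalar conservation laws on bounded domains. \emph{Numer. Math.}, 90:563--596, 2002.

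\end{thebibliography}

\end{document}
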